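# A Sharp Threshold in Representational Transfer Learning for Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Representational transfer completes a $p\times p$ target matrix of rank $r$ by learning, from partially observed sources, the $d$-dimensional row and column subspaces that they share with it. We determine the minimax risk of this problem when $r$ and $d$ grow and the sources may be too sparsely observed to be completed. When the number of entries per source crosses $\sigma^2rd$, where $\sigma$ is the scale of an observation, the risk of estimating the representation drops by a factor of order $d/r$. The drop persists as the number of sources tends to infinity. The threshold is exact, including its constant, and the rates on both sides are sharp without logarithmic factors. A second drop of the same size, near $\sigma^2rp$, is computational: a polynomial-time procedure and a lower bound for low-degree polynomials match up to logarithmic factors.

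## 1. Introduction

Transfer learning uses related studies to estimate a target that its own data determine poorly. For matrix completion, He et al. (2024) proposed transferring singular subspaces, which reduces the target to a low-dimensional regression. This paper asks how much data the sources must contain for that reduction to work.

Let $\Theta_0$ be the target and $\Theta_1,\dots,\Theta_K$ the sources. Each is $p\times p$, with rank $r$ and Frobenius norm of order one. We observe
$$y_{k,i}=\langle\Theta_k,X_{k,i}\rangle+\xi_{k,i}/p,\tag{1}$$
where the $X_{k,i}$ are uniform on $\{e_ae_b^\top:a,b\in[p]\}$ and all observations are independent. Matrix $k$ has a Poisson number of observations with mean $n_k$, and $n_1=\dots=n_K=n$. With $\sigma^2$ bounding the second moment of $py_{k,i}$, the effective sample sizes are
$$m_k=n_k/\sigma^2,\qquad m=n/\sigma^2 .$$

### 1.1 Representational similarity

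Call a matrix with orthonormal columns a *frame*. The exact form of the similarity condition of He et al. (2024) is
$$\Theta_k=U\Gamma_kV^\top\quad(k=0,\dots,K),\tag{2}$$
where $U,V$ are $p\times d$ frames and each core $\Gamma_k$ has rank $r\le d$. Its distinctive feature is that a source occupies only $r$ of the $d$ shared directions, and different sources occupy different ones.

Under (2), their theorem bounds the squared error by $O_p\{rp\log p/(Kn)+d^2/n_0\}$. It assumes that $d$ is bounded, that $K$ is not too large, and that $n\gtrsim p\log^3p$, so that every source can be completed by itself. The distinction between $r$ and $d$ then affects only constants. We show that it changes the nature of the problem when $d$ grows.

### 1.2 Earlier rates

For regression tasks sharing one $d$-dimensional subspace of $\mathbb R^p$, the optimal squared subspace error is $\{pd/(Km)\}(1+d/m)$ in the well-conditioned case (Niu et al., 2024). Cai et al. (2026) develop a sharp theory of such two-term rates. These rates change slope as $m$ varies, but they do not jump.

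Stacking the sources gives a tensor completion problem. For bounded $d$, the familiar total sample size $(Kp^2)^{1/2}$ for efficient completion corresponds to $Km^2\gtrsim p^2$ (Barak and Moitra, 2016; Montanari and Sun, 2018; Xia et al., 2021). Multilinear rank does not record the rank of the individual slices, however. Cao et al. (2023) recover one subspace from very sparse rows. Liu et al. (2025) and Jalan et al. (2025) study transfer for matrix completion under distance similarity and under missing rows and columns, respectively.

### 1.3 Contributions and notations

Fix $\eta\in(0,1)$ and define
$$\Psi=\begin{cases}\dfrac{pd}{Km}\cdot\dfrac{d^2}{m},& m\le(1-\eta)rd,\\[2mm] \dfrac{pd}{Km},& m\ge(1+\eta)rd.\end{cases}\tag{3}$$
Our main result, Theorem 1, shows that $\Psi$ is the minimax rate for the representation and gives the resulting rate for the target. Near $m=rd$, the two expressions differ by a factor of order $d/r$. A fixed small percentage of additional entries per source can therefore be worth as much as an unbounded multiple of the number of sources.

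Second, Theorems 2 and 3 locate the computational boundary. The requirement that sources be individually completable is statistically unnecessary, but it marks a second jump for efficient methods.

Third, Proposition 1 compares sparse sampling with Gaussian noise for arbitrary estimators under quadratic loss. This comparison lets us find the exact threshold without assuming incoherence.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the operator, Frobenius and entrywise maximum norms. The $j$th singular value of $M$ is $\lambda_j(M)$, and $[M]_r$ is a best rank-$r$ approximation. We put $P_U=UU^\top$ and $\ell=\log(2pK)$. Constants $c,C$ depend only on $\eta$ and on the constant $\kappa$ of Section 3.

## 2. Transfer Learning Procedure

Put $z_{k,i}=p^2y_{k,i}X_{k,i}/n_k$. Then $Y_k=\sum_iz_{k,i}$ is unbiased for $\Theta_k$. To estimate $U$, we multiply $Y_k$ on the right by a $p\times s$ frame $B_k$, called a *weight*, computed from independent data. The mean of $Y_kB_k$ has its columns in $\mathrm{span}(U)$ however inaccurate $B_k$ is. If $B_k$ keeps a constant fraction of each direction in the row space of $\Theta_k$, pooling these products gives a squared error of order
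$$\Psi_s=\frac{pd}{Km}\Big(1+\frac{sd}{m}\Big).\tag{4}$$

With no preliminary knowledge we must take $s=p$. A rough estimate of $V$ allows $s=d$. A rough estimate of each source's own row space allows $s=r$. Given the representation, that last estimate becomes available at $m=rd$, the spectral threshold for a rank-$r$ signal in $d\times d$ noise (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012). The jump in (3) is the change from $\Psi_d$ to $\Psi_r$.

### 2.1 Default implementation procedure

Split the observations of each source at random into six folds, rescaling $z_{k,i}$ so that every fold is unbiased. Each operation below uses fresh folds. The estimate of $V$ is obtained by transposition, using the same folds as for $U$.

*Local fit.* Given $p\times t$ frames $U',V'$, add those matrices $U'^\top z_{k,i}V'$ whose norm is at most $\{t/(m_k\ell)\}^{1/2}$. Let $\hat\Gamma_k$ be a best rank-$r$ approximation of the sum. The associated weight is $V'$ times the frame of its $r$ leading right singular vectors.

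*Pooling.* Given $p\times s$ weights $B_k$, set to zero their rows of squared norm above $16\kappa\sigma^2ds/p$. From two folds form $S^{(j)}=(Y_1^{(j)}B_1,\dots,Y_K^{(j)}B_K)$ for $j=1,2$. Return the $d$ leading left singular vectors of $S^{(1)}S^{(2)\top}$.

**Algorithm 1.** Let $C_0$ be a sufficiently large constant.

1. *Initial frames.* If $m\ge C_0rp\ell$, take $U'=V'=I_p$. Otherwise obtain $U',V'$ by pooling with weights $I_p$.
2. *Subspace integration.* If $m\ge C_0rd\ell$, take the weights from local fits in $U',V'$. Otherwise take $B_k=V'$. Pool to obtain $\hat U,\hat V$.
3. *Target estimation.* Compute the local fit $\hat\Gamma_0$ in $\hat U,\hat V$ from all target data. Return $\hat\Theta_0=\hat U\hat\Gamma_0\hat V^\top$.

Projection onto a common preliminary subspace is familiar from Zhang and Xia (2018) and Yu et al. (2022), and truncation of matrix summands from Minsker (2018). The source-specific weights are what exploit $r\ll d$.

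## 3. Minimax Theory

Let $2d\le p$, and fix $\kappa$ at least a sufficiently large absolute constant.

**Assumption 1.** The noise satisfies $E(\xi_{k,i}\mid X_{k,i})=0$ and $E(p^2y_{k,i}^2\mid X_{k,i})\le\sigma^2$.

**Assumption 2.** Equation (2) holds, and every $\Theta_k$ has rank $r$ with nonzero singular values in $[r^{-1/2},\kappa r^{-1/2}]$.

**Assumption 3.** The eigenvalues of $K^{-1}\sum_{k=1}^K\Gamma_k\Gamma_k^\top$ and of $K^{-1}\sum_{k=1}^K\Gamma_k^\top\Gamma_k$ lie in $[1/(\kappa d),\kappa/d]$. The target core is drawn independently of the source data, from a law with $\|E\Gamma_0\Gamma_0^\top\|\le\kappa/d$ and $\|E\Gamma_0^\top\Gamma_0\|\le\kappa/d$.

Assumption 1 is conditional on the matrices. It allows the noise law to depend on the entry, and it implies $p\|\Theta_k\|_\infty\le\sigma$. It includes the *binary model*, in which $py_{k,i}\in\{-\sigma,\sigma\}$. Assumption 3 is a growing-dimension form of the identifiability condition of He et al. (2024). It also averages over targets, as in Du et al. (2021). A copy of a randomly chosen source is an admissible target.

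With suprema over all parameters, target laws and noise laws satisfying these assumptions, define
$$\mathcal R_{\rm rep}=\inf_{\hat P,\hat Q}\sup\ \frac1dE\big(\|\hat P-P_U\|_F^2+\|\hat Q-P_V\|_F^2\big),\qquad \mathcal R_{\rm tr}=\inf_{\hat\Theta_0}\sup\ E\|\hat\Theta_0-\Theta_0\|_F^2 .$$

**Theorem 1 (Sharp threshold).** *Suppose $|m/(rd)-1|\ge\eta$. Then*
$$\mathcal R_{\rm rep}\le C\min\{1,\Psi\},\qquad \mathcal R_{\rm tr}\le C\min\Big\{1,\ \frac{rp}{m_0},\ \frac{rd}{m_0}+\Psi\Big\}.$$
*If also $Kr\ge Cd$ and $\sigma^2\ge C\min(r,\ell)$, then, with $\omega=\min(1,\sigma^2/\ell)$,*
$$\mathcal R_{\rm rep}\ge c\min\{\omega,\Psi\},\qquad \mathcal R_{\rm tr}\ge c\min\Big\{\omega,\ \frac{rp}{m_0},\ \frac{rd}{m_0}+\Psi\Big\}.$$

The bounds match up to constants whenever $\sigma^2\ge C\ell$. For bounded $r$ and a large constant $\sigma$, they match whenever the rate is at most $1/\ell$. The condition $Kr\ge Cd$ is mild, since Assumption 3 already forces $Kr\ge d$.

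The lower bound says more than that spectral methods fail on individual cores. A single spiked matrix is known to resemble noise below the spectral threshold (Onatski et al., 2013; Perry et al., 2018), and we use the second-moment idea from that literature. Here there are arbitrarily many matrices, and the risks on both sides of the threshold may tend to zero. What jumps is the information that one source carries about a *small perturbation* of $U$. Lemma 3 below bounds this information.

The proof passes through the *Gaussian model*
$$Y_k=\Theta_k+m_k^{-1/2}Z_k,\tag{5}$$
where the $Z_k$ have independent standard normal entries. It therefore also establishes the threshold for fully observed sources with Gaussian noise. In the binary model, the *counts* are the numbers of positive and of negative observations at each entry of each matrix.

**Proposition 1 (Gaussian comparison).**

*(a) For every polynomial statistic in (5), there is a statistic in (1) with the same mean and no larger variance, for all matrices and noise laws satisfying Assumption 1.*

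*(b) Let $\delta\in(0,1)$. For every polynomial of the counts, there is a polynomial of no larger degree in (5), with $m_k$ replaced by $m_k/(1-\delta^2)$, that has the same mean and no larger variance whenever $p\max_k\|\Theta_k\|_\infty\le\delta\sigma$.*

*Consequently, each minimax risk above is at most its Gaussian counterpart. It is at least the Gaussian minimax risk with the precisions and entry bound in (b).*

Poisson sampling is only a convenience when $n$ and $n_0$ are large. By discarding observations, the risks with fixed sample sizes lie between the Poisson risks at $(1\pm\eta/4)n_k$, up to an additive $CKe^{-c\min(n,n_0)}$.

## 4. Computational Theory

The estimator behind Theorem 1 takes exponential time. Algorithm 1 attains its rate and threshold up to logarithmic factors under an additional condition.

**Theorem 2 (Polynomial time).** *Let Assumptions 1 and 2 and the source part of Assumption 3 hold, with $|py_{k,i}|\le\sigma$. Suppose that*
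$$Km^2\ge C_0p^2d^2\ell^2\qquad\text{or}\qquad m\ge C_0rp\ell.\tag{6}$$
*Put $s=r$ if $m\ge C_0rd\ell$, and $s=d$ otherwise. For every fixed target, with probability at least $1-1/p$, Algorithm 1 satisfies*
$$\|\hat\Theta_0-\Theta_0\|_F^2\le C\Big(\ell\,\frac{rd}{m_0}+\ell^2\Psi_s\Big).$$

Polynomials of logarithmic degree are a standard proxy for efficient estimators (Schramm and Wein, 2022). Within that class, (6) is necessary up to logarithmic factors.

**Theorem 3 (Low-degree lower bound).** *Suppose $D\ge\ell$, $d\ge C(r+D)$, $p\ge Cd$, $Kr\ge Cd$ and $\sigma\ge CD$. If*
$$\max\Big\{\frac{m_0}{rp},\ \frac{m}{rp},\ \frac{m\sqrt K}{pd}\Big\}\le\frac1{CD^4},$$
*then, in the binary model, every estimator whose entries are polynomials of degree at most $D$ in the counts has worst-case target risk at least $1$ under Assumptions 1–3.*

Consider a target with $rd\ll m_0\ll rp$, which can be completed with the representation but not without it. The table gives the order of the number of sources required. The last column holds up to logarithmic factors, in the sense of Theorems 2 and 3.

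| Effective entries per source | Any estimator | Efficient estimator |
|---|---|---|
| $m\le(1-\eta)rd$ | $pd^3/m^2$ | $p^2d^2/m^2$ |
| $(1+\eta)rd\le m\ll rp$ | $pd/m$ | $p^2d^2/m^2$ |
| $m\gg rp$ | $d/r$ | $d/r$ |

Each column drops by a factor $d/r$. The statistical drop occurs where a source could be partly recovered if the representation were known. The computational drop occurs where it can be recovered on its own.

## 5. Discussion

Sources of low rank inside a larger representation behave differently from regression tasks in a shared subspace. Near the threshold, a fixed sampling budget is much better spent on slightly fewer sources that lie above it.

We have treated square matrices, exact similarity and informative sources only. The lower bounds for sampled entries use binary observations, so a particular additive noise law may have a different threshold constant. Theorem 3 is evidence of hardness and does not cover all polynomial-time algorithms. The critical window around $m=rd$, and the exact constant in the second threshold, are not determined here.

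## Supplementary Material

### A. Proof of Proposition 1

For a polynomial $g$ and a positive semidefinite matrix $\Sigma$, put
$$\mathcal V(g,\theta,\Sigma)=\sum_{j\ge0}\frac1{j!}\big\langle\nabla^jg(\theta),\Sigma^{\otimes j}\nabla^jg(\theta)\big\rangle .$$
This is nondecreasing in $\Sigma$ in the semidefinite order. If $Y\sim N(\theta,\Lambda)$, taking expectations is a degree-preserving bijection from polynomials in $Y$ to polynomials in $\theta$. By the Hermite expansion, the polynomial with mean $g$ has second moment $\mathcal V(g,\theta,\Lambda)$.

There is a Poisson analogue, a case of the Fock space isometry (Last and Penrose, 2011). Let $(z_i)$ be a Poisson process of vectors with finite intensity $\nu$, where $\int z\,d\nu=\theta$ and $\int zz^\top d\nu=\Sigma$. Define
$$T_g=g(\partial_u)\prod_i(1+\langle u,z_i\rangle)\Big|_{u=0}.$$
The Poisson product formula gives
$$E\prod_i(1+\langle u,z_i\rangle)(1+\langle v,z_i\rangle)=\exp\{\langle u+v,\theta\rangle+u^\top\Sigma v\}.$$
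We may differentiate under the expectation because $\prod_i(1+\|z_i\|)^2$ is integrable. Hence
$$ET_g=g(\theta),\qquad ET_g^2=\mathcal V(g,\theta,\Sigma).\tag{7}$$

(a) Embed $z_{k,i}$ in the $k$th block of the space containing $\theta=(\Theta_0,\dots,\Theta_K)$. Assumption 1 gives $\Sigma\preceq\Lambda:=\mathrm{diag}(m_k^{-1}I)$. Take $T_g$, where $g$ is the mean of the Gaussian statistic.

(b) At an entry of matrix $k$ with value $x$, the two counts have means
$$\nu_\pm=\frac{n_k}{2p^2}\Big(1\pm\frac{px}{\sigma}\Big).$$
Apply (7) with coordinate vectors as the points, so that the mean is $\nu$ and $\Sigma=\mathrm{diag}(\nu)$. Expanding in falling factorials shows that every polynomial of the counts is $T_G$ for a polynomial $G$ of the same degree.

Put $g(\theta)=G\{\nu(\theta)\}$, and let $J$ be the constant Jacobian of $\nu(\theta)$. The matrix $J^\top\mathrm{diag}(\nu)^{-1}J$ is diagonal, with entries $m_k/(1-p^2x^2/\sigma^2)\le m_k/(1-\delta^2)$. Thus $(1-\delta^2)J\Lambda J^\top\preceq\mathrm{diag}(\nu)$. The chain rule gives
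$$\mathcal V\{g,\theta,(1-\delta^2)\Lambda\}\le\mathcal V\{G,\nu,\mathrm{diag}(\nu)\},$$
which proves (b).

For the last assertion, the loss is quadratic and the parameters are bounded, so estimators may be taken bounded and nonrandomized. The Gaussian laws have uniformly bounded densities with respect to $N(0,2\Lambda)$. The count laws have uniformly bounded densities with respect to independent Poisson counts of means $n_k/p^2$. Polynomials are dense in $L^2$ of both reference laws. Hence every bounded estimator can be approximated by polynomials uniformly in risk. Apply (a) and (b) to each coordinate. ∎

### B. Upper bounds in Theorem 1

We need a version of the spectral transition that allows growing rank.

**Lemma 1.** *Let $M$ be $d\times d$ of rank $r$, with nonzero singular values in $[\theta,2\kappa\theta]$, where $\theta\ge1+\eta/8$. Let $N$ have independent $N(0,1/d)$ entries, and let $\hat R$ be the frame of the $r$ leading right singular vectors of $M+N$. There is $c_1>0$ such that, if $r\le c_1d$, then outside an event of probability at most $\min\{1/4,C/(d\theta^2)\}$,*
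$$\|\hat R^\top x\|\ge c\|x\|\quad\text{for all $x$ in the row space of $M$.}$$

*Proof.* Put $\Delta=\lambda_r(M+N)-\|N\|$. We first show that $\Delta\ge2c\theta$ with probability at least $3/4$. For $\theta\ge10$, this follows from Weyl's inequality on the event $\|N\|\le3$. For $\theta\le10$, it suffices to argue along arbitrary sequences with $r/d\to0$.

Rotate so that $M$ is supported on its first $r$ rows. Let $T$ consist of those rows of $M+N$, and let $Q$ be a frame for its row space. In operator norm, $TT^\top$ equals the corresponding block of $MM^\top$ plus $I+o_p(1)$. Thus $T^\top T\succeq(2+\eta)QQ^\top$ with probability tending to one.

Write $(M+N)^\top(M+N)=T^\top T+S$. The Wishart matrix $S$ is orthogonally invariant and independent of $Q$. Its spectrum converges to the Marchenko–Pastur law, and $\|S\|\le\|N\|^2\to4$. For fixed $z>4$, concentration on the sphere and a net of size $9^r$ give, in operator norm,
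$$Q^\top(zI-S)^{-1}Q=\tfrac12\{1-(1-4/z)^{1/2}\}I+o_p(1).$$
Choose $z>4$ so that the scalar exceeds $1/(2+\eta)$. Then $(2+\eta)(zI-S)^{-1/2}QQ^\top(zI-S)^{-1/2}$ has $r$ eigenvalues above one. By Sylvester's law of inertia, $\lambda_r(M+N)^2>z$. Since $\|N\|\to2$, the claim follows.

The Gaussian Poincaré inequality gives $\mathrm{var}(\Delta)\le4/d$. Comparing two independent copies gives $\mathrm{var}(\Delta)\ge\frac34c^2\theta^2\,\mathrm{pr}(\Delta<c\theta)$. So $\Delta\ge c\theta$ outside an event of the stated probability.

When $\Delta\ge c\theta$, every unit $x\in\mathrm{span}(\hat R)$ has $\|Mx\|\ge c\theta$. Its projection on the row space of $M$ then has norm at least $c/(2\kappa)$. The two spaces have equal dimension, so the same bound holds with their roles exchanged. ∎

By Proposition 1 we may work in (5). Take $s=r$ if $m\ge(1+\eta)rd$ and $r\le c_1d$, and take $s=d$ otherwise. In all cases covered by the theorem, $\Psi_s\le C\Psi$.

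*The estimator.* Using auxiliary Gaussian noise, split each source into three independent observations $Y_k^{(1)},Y_k^{(2)},Y_k^{(3)}$, with precisions $(1-\eta/4)m$, $\eta m/8$ and $\eta m/8$. Let $\mathcal N$ be a $\delta$-net of the $p\times d$ frames in operator norm, where $\delta>0$ is small in terms of $\eta$. We can take $\log|\mathcal N|\le Cpd$.

For each pair $\alpha=(U',V')\in\mathcal N^2$, define weights as follows. If $s=d$, put $B_k=V'$. If $s=r<d$, put $B_k=V'\hat R_k$, where $\hat R_k$ holds the $r$ leading right singular vectors of $U'^\top Y_k^{(1)}V'$. Then put
$$S^{(j)}_\alpha=(Y_1^{(j)}B_1,\dots,Y_K^{(j)}B_K),\qquad H_\alpha=U'^\top S^{(2)}_\alpha,\qquad O_\alpha=H_\alpha^\top(H_\alpha H_\alpha^\top)^{-1/2}.$$
Since $Ks\ge d$, the matrix $O_\alpha$ is almost surely a $Ks\times d$ frame. Let $\hat U$ minimize
$$\max_\alpha\|(I-P_{\hat U})S_\alpha^{(3)}O_\alpha\|_F$$
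over $p\times d$ frames.

*A bound for every pair.* Put $F_\alpha=(\Gamma_1V^\top B_1,\dots,\Gamma_KV^\top B_K)$. Given the first two observations,
$$S^{(3)}_\alpha O_\alpha=UF_\alpha O_\alpha+E_\alpha,$$
where $E_\alpha$ is $p\times d$ with independent $N\{0,8/(\eta m)\}$ entries. Hence $e=\max_\alpha\|E_\alpha\|_F$ satisfies $Ee^2\le Cpd/m$. The criterion at the true $U$ is at most $e$, so
$$\|(I-P_{\hat U})UF_\alpha O_\alpha\|_F\le2e\quad\text{for every }\alpha.\tag{8}$$

*A pair near the truth.* Fix $\alpha$ within $\delta$ of $(U,V)$ and drop the subscript. Always $\|F\|^2\le\kappa K/d$. We claim that
$$\lambda_d(F)^2\ge cK/d\tag{9}$$
outside an event of probability $Cd^2/(Km)$. For $s=d$, this follows directly from Assumption 3.

For $s=r<d$, apply Lemma 1 to a rescaling of $U'^\top Y_k^{(1)}V'$, with
$$\theta=(1-\delta)^2\{(1-\eta/4)m/(rd)\}^{1/2}\ge1+\eta/8 .$$
It gives $FF^\top\succeq c\sum_k\chi_k\Gamma_k\Gamma_k^\top$. Here the $\chi_k$ are independent indicators with $\mathrm{pr}(\chi_k=0)\le\min(1/4,Cr/m)$. Since $\|\Gamma_k\Gamma_k^\top\|_F^2\le\kappa^4/r$,
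$$E\Big\|\sum_k(\chi_k-E\chi_k)\Gamma_k\Gamma_k^\top\Big\|_F^2\le CK/m .$$
Chebyshev's inequality and Assumption 3 prove (9).

Next, $H=U'^\top UF+(\eta m/8)^{-1/2}Z$, where $Z$ is standard Gaussian and independent of $F$. We have $E\|FZ^\top\|^2\le CK$. Markov's inequality and the Gaussian bound for $\|Z\|$ show that, outside a further event of probability $Cd^2/(Km)$,
$$\lambda_d(FH^\top)\ge cK/d,\qquad \|H\|^2\le C(K/d+Ks/m).$$
Therefore
$$\lambda_d(FO)^2\ge\frac{\lambda_d(FH^\top)^2}{\|H\|^2}\ge\frac{cK/d}{1+sd/m}.$$
Insert this in (8). The loss is bounded and the exceptional probability is at most $C\Psi_s$, so
$$d^{-1}E\|(I-P_{\hat U})U\|_F^2\le C\Psi_s .$$
The same argument applies to $V$. This proves the bound on $\mathcal R_{\rm rep}$.

*The target.* If $M$ has rank at most $r$, then
$$\|[M+N]_r-M\|_F^2\le8r\|N\|^2.\tag{10}$$
Thus $\hat U[\hat U^\top Y_0\hat V]_r\hat V^\top$ has risk at most
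$$Crd/m_0+E\|(I-P_{\hat U})\Theta_0\|_F^2+E\|\Theta_0(I-P_{\hat V})\|_F^2 .$$
By Assumption 3, the last two terms are at most $C\Psi$. The estimators $[Y_0]_r$ and $0$ give the other terms of the minimum. ∎

### C. Lower bounds in Theorem 1

**Lemma 2.** *There is a law $\pi$ on $d\times d$ matrices, invariant under signed permutations of rows and of columns, with the following properties.*

*(i) Every $\Gamma$ in its support has rank $r$ and nonzero singular values in $[r^{-1/2},2r^{-1/2}]$. Moreover, $\max_j\|\Gamma e_j\|^2\le C/d$ and $d^2\|\Gamma\|_\infty^2\le C\min(r,\log2d)$.*

*(ii) For $K\ge Cd/r$ independent draws, with probability at least $0.99$, the averages of $\Gamma_k\Gamma_k^\top$ and of $\Gamma_k^\top\Gamma_k$ have eigenvalues in $[1/(2d),3/d]$.*

*(iii) For independent draws $\Gamma,\Gamma'$ and every matrix $T$ with $\|T\|\le(1-\eta/2)rd$,*
$$\log E\exp\langle\Gamma,T\Gamma'\rangle\le C\|T\|^2/d^2 .$$

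*Proof.* Choose $\delta>0$ small in terms of $\eta$, and then $c_2>0$ small in terms of $\delta$.

If $r\le c_2d$, let $L,R$ be $d\times r$ with independent uniform entries in $\{\pm d^{-1/2}\}$, and put $\Gamma=(1-\delta)^{-2}r^{-1/2}LR^\top$. If $r>c_2d$, let $L,R$ be independent uniform frames, and put $\Gamma=r^{-1/2}LR^\top$.

In either case, condition on the entry bound in (i) and on the singular values of $L,R$ lying in $[1-\delta,1+\delta]$. This event is invariant under signed permutations. Each $d\,\Gamma_{ij}$ is sub-Gaussian with constant $C$ and is bounded by $C\sqrt r$. Together with the usual singular value bounds, this shows that the event has probability at least $1/2$. Property (i) follows.

Suppose $X$ has mean zero both before and after conditioning. Since $e^x-1-x\ge0$,
$$E_{\rm cond}\,e^X\le1+2(Ee^X-1)\le(Ee^X)^2.\tag{11}$$
So conditioning at most doubles the logarithmic moment generating functions used below.

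For a unit vector $x$, the variable $d\|L^\top x\|^2-r$ is centred under both laws. Its logarithmic moment generating function at $|t|\le c$ is at most $Crt^2$. The same holds for $R$. Bernstein's inequality and a net of size $9^d$ give (ii).

For (iii), fix $\Gamma'$. In the first case, $\langle\Gamma,T\Gamma'\rangle$ is a sum of $r$ independent bilinear forms in the columns of $L$ and $R$. Each form has rank at most $r$. Replacing signs by Gaussians, first in $L$ and then in $R$, increases the exponential moment. Before conditioning, therefore,
$$E\exp\langle\Gamma,T\Gamma'\rangle\le(1-x^2)^{-r^2/2},\qquad x=\frac{(1+\delta)^2}{(1-\delta)^4}\frac{\|T\|}{rd}\le1-\frac\eta4 .$$
Its logarithm is at most $C\|T\|^2/d^2$.

In the second case, a uniform frame satisfies $\log E\exp\langle L,N\rangle\le C\|N\|_F^2/d$. This follows from Jensen's inequality and the polar decomposition of a Gaussian matrix. Taking $N=r^{-1/2}T\Gamma'R$ gives the bound $C\|T\|^2/(rd)\le C\|T\|^2/d^2$. In both cases, (11) completes the proof. ∎

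The next lemma turns (iii) into a bound that is quadratic in the size of a perturbation.

**Lemma 3.** *Let $\Gamma\sim\pi$, $\|W\|\le5$ and $\epsilon^2\le\eta/50$. Let $\mathbb P_W$ be the law of*
$$Y=\Gamma+m^{-1/2}Z,\qquad Y'=\epsilon W\Gamma+m^{-1/2}Z',$$
*where $Z,Z'$ are independent standard Gaussian matrices. Then $\mathrm{KL}(\mathbb P_W\|\mathbb P_0)\le C\epsilon^2m$. If $m\le(1-\eta)rd$, then*
$$\mathrm{KL}(\mathbb P_W\|\mathbb P_0)\le C\epsilon^2m^2/d^2 .$$

*Proof.* The first bound follows by revealing $\Gamma$. For the second, put $\tau=\eta/50$. Let $E_Y$ denote expectation over two independent draws $\Gamma,\Gamma'$ from the posterior given $Y$.

The marginal law of $Y$ does not depend on $W$. Apply $\mathrm{KL}\le\log(1+\chi^2)$ to the conditional law of $Y'$, and then Jensen's inequality with exponent $\epsilon^2/\tau\le1$:
$$\mathrm{KL}(\mathbb P_W\|\mathbb P_0)\le E\log E_Ye^{m\epsilon^2\langle W\Gamma,W\Gamma'\rangle}\le\frac{\epsilon^2}{\tau}E\log E_Ye^{m\tau\langle W\Gamma,W\Gamma'\rangle}.$$

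Let $f_\Gamma(Y)$ be the likelihood ratio of $Y$ given $\Gamma$ against pure noise. Put
$$f=E_\pi f_\Gamma,\qquad h=E_{\pi\otimes\pi}\big\{f_\Gamma f_{\Gamma'}e^{m\tau\langle W\Gamma,W\Gamma'\rangle}\big\}.$$
The last posterior expectation equals $h/f^2$. Since $E\log f$ is a Kullback–Leibler divergence, it is nonnegative. Hence
$$E\log\frac h{f^2}\le\log E\frac hf=\log E_{\rm noise}\,h=\log E_{\pi\otimes\pi}\exp\langle\Gamma,T\Gamma'\rangle,$$
where $T=m(I+\tau W^\top W)$. Finally, $\|T\|\le(1+\eta/2)m\le(1-\eta/2)rd$, so Lemma 2(iii) applies. ∎

Apply Proposition 1(b) with $\delta$ small in terms of $\eta$. After replacing $\eta$ by $\eta/2$, it suffices to prove the lower bounds in (5) under the restriction $p\|\Theta_k\|_\infty\le\delta\sigma$.

*The prior.* Put $p_1=\lfloor p/2\rfloor$. Let $U_0$ be the $p_1\times d$ frame of normalized indicators of disjoint blocks of size $\lfloor p_1/d\rfloor$. Let $V_0$ be $U_0$ padded with zeros to $p$ rows.

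Draw a $(p-p_1)\times d$ matrix $W$ with independent $N(0,1/p)$ entries. Independently draw $\Gamma_0,\dots,\Gamma_K$ from $\pi$, and set
$$\Theta_k=\begin{pmatrix}U_0\\ \epsilon W\end{pmatrix}\Gamma_kV_0^\top,\qquad \epsilon^2\le c\min(\omega,\Psi).$$
If $\|W\|>5$, replace $W$ by zero in the sources. For the source data $\mathcal D$, Lemma 3 gives the mutual information bound
$$I(W;\mathcal D)\le K\sup_{\|W\|\le5}\mathrm{KL}(\mathbb P_W\|\mathbb P_0)\le Cpd.\tag{12}$$

By Lemma 2(i), the entries of $p\Theta_k$ in the upper rows are at most $C\min(r,\ell)^{1/2}\le\delta\sigma$. Before truncation and given the cores, those in the lower rows are Gaussian with variance at most $C\epsilon^2$. They are all at most $\delta\sigma$ with probability at least $0.99$, since $\epsilon^2\ell\le c\sigma^2$.

Thus the following statements hold together with probability at least $3/4$:

- $\|W\|\le5$;
- the sources satisfy the entry bound and Assumptions 2 and 3;
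- given $W$, the target satisfies the entry bound with probability at least $7/8$.

In that case the target law, conditioned on its entry bound, is admissible. It is therefore enough to show that every estimator has squared loss at least $c\epsilon^2$ with prior probability at least $7/8$.

We use Fano's inequality in the following form (Duchi and Wainwright, 2013). If every ball of radius $t$ has prior mass at most $\beta$, then an estimator lies within $t$ of the parameter with probability at most $(I+\log2)/\log(1/\beta)$. Here $I$ is the information between the parameter and the data.

*The representation.* Take $\epsilon^2=c\min(\omega,\Psi)$. For $t\le1/3$, a ball of radius $t\sqrt d$ contains $W$ with probability at most $(3t)^{pd/2}$. By (12), for a small constant $t$, every estimator has $\|\hat W-W\|_F>t\sqrt d$ with probability at least $7/8$.

Let $P(W)$ project onto the column span of $(U_0^\top,\epsilon W^\top)^\top$. Then
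$$(-\epsilon W'U_0^\top,\ I)\,\{P(W)-P(W')\}\begin{pmatrix}U_0\\ \epsilon W\end{pmatrix}=\epsilon(W-W').$$
So $\epsilon\|W-W'\|_F\le2\|P(W)-P(W')\|_F$ when $\|W\|,\|W'\|\le5$. Given $\hat P$, choose $\hat W$ to minimize $\|\hat P-P(\hat W)\|_F$ over $\|\hat W\|\le5$. This proves $\mathcal R_{\rm rep}\ge c\epsilon^2$.

*The target.* Take $\epsilon^2=c\min(\omega,\Psi,rp/m_0)$ and reveal $\Gamma_0$. Estimating $\Theta_0$ requires estimating $\vartheta=\epsilon W\Gamma_0$.

We use the entropy form of the Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009; Lehec, 2013). If orthogonal projections satisfy $\sum_ic_iP_i=I$ with $c_i\ge0$, and $\gamma$ is an isotropic Gaussian law, then every law $\mu$ satisfies
$$\sum_ic_i\,\mathrm{KL}(P_i\mu\|P_i\gamma)\le\mathrm{KL}(\mu\|\gamma).$$

The projection onto the column space of $\Gamma_0$ averages to $(r/d)I$ over signed permutations. Applying the inequality to the posterior of $W$ gives $I(\vartheta;\mathcal D\mid\Gamma_0)\le(r/d)I(W;\mathcal D)$. Hence
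$$I(\vartheta;\mathcal D,Y_0\mid\Gamma_0)\le Cpr+Cm_0\epsilon^2\le Cpr .$$
Given $\Gamma_0$, the matrix $\vartheta$ is Gaussian in at least $pr/2$ dimensions, with variances at least $\epsilon^2/(pr)$. A ball of radius $t\epsilon$ therefore has mass at most $(3t)^{pr/2}$. Fano's inequality gives $\mathcal R_{\rm tr}\ge c\epsilon^2$.

Finally, fix admissible sources with $W=0$, and take
$$\Theta_0=2V_0(I+\epsilon G)\Gamma_0V_0^\top,\qquad \epsilon^2=c\min(\omega,rd/m_0),$$
where $G$ is $d\times d$ with independent $N(0,1/d)$ entries. Conditioning on $\|G\|\le5$ and on the entry bound, which hold with probability at least $7/8$, gives an admissible target law.

Given $\Gamma_0$, the unknown $2\epsilon G\Gamma_0$ is Gaussian in $rd$ dimensions, with variances at least $\epsilon^2/(rd)$. The data carry information at most $Cm_0\epsilon^2\le Crd$ about it. Fano's inequality gives $\mathcal R_{\rm tr}\ge c\min(\omega,rd/m_0)$. The larger of the two target bounds is at least the claimed one, up to a constant. ∎

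### D. Proof of Theorem 2

Consider a Poisson process of matrices with dimensions at most $pK$, intensity $\nu$ and $\|Z\|\le b$. Suppose that $\|\int ZZ^\top d\nu\|\le v$ and $\|\int Z^\top Z\,d\nu\|\le v$. The matrix Bernstein inequality (Tropp, 2012), applied to binomial approximations, gives
$$\Big\|\sum_iZ_i-\int Z\,d\nu\Big\|\le C(\sqrt{v\ell}+b\ell)\tag{13}$$
outside probability $e^{-10\ell}$. We use (13) at most $30K$ times, so the total failure probability is below $1/p$.

*Local fits.* For $Z=U'^\top z_{k,i}V'$ we can take $v=Ct/m_k$. Since $Z$ has rank one, $|x^\top Zy|\,\|Z\|=\|Z^\top x\|\,\|Zy\|$. By Cauchy–Schwarz, discarding terms of norm above $b$ causes a bias of norm at most $v/b$. With $b=\{t/(m_k\ell)\}^{1/2}$, the truncated sum is therefore within
$$C(t\ell/m_k)^{1/2}\tag{14}$$
of $U'^\top\Theta_kV'$ in operator norm.

*Pooling.* Call the weights *aligned* if $\|B_k^\top x\|\ge\|x\|/2$ on the row space of $\Theta_k$, for every $k$. We claim that pooling aligned weights gives
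$$\|P_{\hat U}-P_U\|^2\le C\ell^2\Psi_s.\tag{15}$$
We may assume $\ell^2\Psi_s\le1$.

Assumptions 1 and 3 imply that every row of $V$ has squared norm at most $\kappa\sigma^2d/p$. At most $p/(16\kappa\sigma^2d)$ rows of each $B_k$ are removed. Their removal therefore changes $V^\top B_k$ by at most $1/4$ in norm. Writing $S^{(j)}=UF+E^{(j)}$, we obtain
$$cK/d\le\lambda_d(F)^2\le\|F\|^2\le CK/d .$$

Put $g=K/d+Ks/m$. The summands of $E^{(2)}$ have norm at most $b_0=C(pds)^{1/2}/m$. Their variance parameter is $C(Ks+p)/m$ for the whole matrix, and $Cp/m$ for the block of one source. Using (13), $\ell^2\Psi_s\le1$ and $1/r\le K/d$, both $H=S^{(2)}$ and $H=UF$ satisfy
$$\|H\|^2\le C\ell g,\qquad \max_k\|H_k\|^2\le CK/d,$$
where $H_k$ is the $k$th block.

For a fixed such $H$, the summands of $E^{(j)}H^\top$ have
$$v\le Cp\|H\|^2/m\le C\ell pg/m,\qquad b^2\le b_0^2\max_k\|H_k\|^2\le Cpg/m .$$
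Apply (13) to $E^{(1)}S^{(2)\top}$ conditionally on the second fold, and to $E^{(2)}(UF)^\top$. This gives
$$\|S^{(1)}S^{(2)\top}-UFF^\top U^\top\|\le C\ell(pg/m)^{1/2}.$$
Wedin's inequality now proves (15), since $(d/K)^2pg/m=\Psi_s$.

*The algorithm.* By (10) and (14), whatever frames are passed to step 3,
$$\|\hat\Theta_0-\Theta_0\|_F^2\le C\ell rd/m_0+\kappa^2\big(\|P_{\hat U}-P_U\|^2+\|P_{\hat V}-P_V\|^2\big).$$
So the theorem is immediate if $\ell^2\Psi_s\ge1/C_0$. Assume the contrary.

If $m\ge C_0rp\ell$, then (14) with $t=p$ and Wedin's inequality show that the weights in step 2 are aligned. Otherwise, (6) gives $\ell^2\Psi_p\le2/C_0$. By (15), the initial projections are then within $1/10$ of $P_U$ and $P_V$. Hence $B_k=V'$ is aligned. When $m\ge C_0rd\ell$, the local weights are also aligned, by (14) with $t=d$. In each case, (15) completes the proof. ∎

### E. Proof of Theorem 3

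By Proposition 1(b) with $\delta=1/2$, it suffices to consider polynomials of degree $D$ in (5), with precisions $4m_k/3$ and entries bounded by $\sigma/(2p)$.

Let $A,B$ be $p\times d$ with $N(0,1/p)$ entries. Let $L_k,R_k$ be $d\times r$ with $N(0,1/d)$ entries, all independent. Put
$$M_k=r^{-1/2}AL_kR_k^\top B^\top,\qquad \Theta_k=2M_k .$$
We first bound the risk under this unrestricted prior. The data observe $M_k$ with precision $w_k=16m_k/3$. Write $w$ for the common source precision, and put
$$\zeta=\max\Big\{\frac{w_0}{rp},\frac w{rp},\frac{w\sqrt K}{pd}\Big\}\le\frac1{4D^4}.$$

Schramm and Wein (2022, Theorem 2.2) prove the following. Suppose $Y=X+Z$ with independent standard Gaussian noise, and $x$ is a scalar jointly distributed with $X$. Then every polynomial $f$ of degree at most $D$ satisfies
$$E\{f(Y)-x\}^2\ge Ex^2-\sum_{j=0}^D\frac1{j!}\sum_{i_1,\dots,i_j}\mathrm{cum}(x,X_{i_1},\dots,X_{i_j})^2.\tag{16}$$
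Apply this with $X=(\sqrt{w_k}M_k)_k$, and sum over the entries $x$ of $M_0$. The first terms sum to $E\|M_0\|_F^2=1$.

By Wick's formula, a cumulant of $J=j+1$ entries vanishes unless $J$ is even. For even $J$, it is a sum over quadruples of perfect matchings of the $J$ entries whose union is connected. There is one matching for each of the factors $A,L,R,B$. Let $a$, $b$ and $q$ count the cycles formed by the pairs of matchings $(A,L)$, $(B,R)$ and $(L,R)$, respectively. Then
$$a+b+q\le J+1.\tag{17}$$
To see this, start with the $q$ components formed by $L$ and $R$. An $(A,L)$ cycle containing $t$ edges of $L$ reduces the number of components by at most $t-1$. So $A$ reduces it by at most $J/2-a$, and likewise $B$ by at most $J/2-b$. Only one component remains, which gives (17).

Without the precision factors, one quadruple contributes
$$r^{-J/2}(pd)^{-J}d^{a+b}r^q$$
when three conditions hold: row indices agree along $A$, column indices agree along $B$, and the matrix index $k$ is constant on each $(L,R)$ cycle. Otherwise it contributes zero. Square this and sum over the $p^J$ choices of row and column indices. By (17), the result is at most
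$$d^2(rp)^{-J}(r/d)^{2q}.$$

Now include the precisions and sum over matrix indices, one $(L,R)$ cycle at a time. The cycle containing $x$ has $k=0$. If its length is $t$, it contributes, together with the factor $d^2$,
$$r^2(rp)^{-t}w_0^{t-1}\le(r/p)\zeta^{t-1}.$$
Every other cycle, of length $t\ge2$, contributes
$$(r/d)^2(rp)^{-t}(w_0^t+Kw^t)\le2\zeta^t .$$
Each quadruple thus has squared norm at most $(r/p)(2\zeta)^j$. There are at most $(j!!)^4\le j^{2j}$ quadruples. By the triangle inequality, the subtracted terms in (16) total at most
$$\frac rp\sum_{j=1}^D(2D^4\zeta)^j\le\frac rp .$$
Every estimator of degree $D$ therefore has prior risk at least $4(1-r/p)\ge2$ for $\Theta_0$.

It remains to restrict the prior. Let $\mathcal E$ be the event on which:

- all singular values of $A,B,L_k,R_k$ lie in $[0.9,1.1]$;
- all rows of $A,B$ have squared norm at most $2d/p$;
- the source averages of $L_kL_k^\top$ and $R_kR_k^\top$ have eigenvalues in $[r/(2d),2r/d]$;
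- $p\max_k\|\Theta_k\|_\infty\le\sigma/2$.

Given the row bounds, each entry of $p\Theta_k$ is sub-exponential with an absolute constant. Standard Gaussian bounds and the hypotheses therefore give $\mathrm{pr}(\mathcal E^c)\le9^{-4D}/4$.

For $A,B$ satisfying their conditions, the target conditions hold with probability at least $1/2$. So the prior conditioned on $\mathcal E$ is a mixture of admissible models.

The error $\hat\Theta_0-\Theta_0$ is a polynomial of degree at most $4D$ in independent Gaussian variables. Hypercontractivity and Cauchy–Schwarz give
$$E\big(\|\hat\Theta_0-\Theta_0\|_F^2\,1_{\mathcal E^c}\big)\le3^{4D}\,\mathrm{pr}(\mathcal E^c)^{1/2}\,E\|\hat\Theta_0-\Theta_0\|_F^2\le\tfrac12E\|\hat\Theta_0-\Theta_0\|_F^2 .$$
The risk conditional on $\mathcal E$ is consequently at least $1$, and so is the worst-case risk. ∎
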